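\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{{\LARGE \bf Robust Stabilizability under Time-Varying $\ell_\infty$-Bounded Model Uncertainty Is Undecidable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a discrete-time linear system with time-varying model uncertainty, bounded in the $\ell_\infty$ induced norm, can be robustly stabilized by possibly nonlinear state feedback. The only input is the pair of rational nominal matrices, whose size is fixed. The uncertainty is unstructured, there are no constraints, and the bounds on the errors in the state and input matrices may be any fixed rationals $0<\epsilon_A<1$ and $\epsilon_B\geq 0$. As a consequence, for stabilizable systems with a small additive disturbance, no computable function of the data bounds the size of a recursively feasible robust model predictive control problem with polynomial constraints and a nonempty bounded feasible set. The same construction gives undecidability for a single time-varying parameter, and for strict peak-to-peak gain bounds under nonlinear feedback. The obstruction lies at the exact threshold: with any positive tolerance on $\epsilon_A$, stabilizability is decidable. We do not settle the cases of linear feedback or of systems without inputs.
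\end{abstract}

\section{Introduction}
Robust model predictive control (MPC) keeps an uncertain system within its constraints by solving an optimization problem that must stay feasible for every realization of the uncertainty. Since the exact problem is a dynamic program, practical designs solve inner approximations of it, based on linear matrix inequalities~\cite{kothare}, tubes~\cite{langson}, net-additive disturbances~\cite{bujarbaruah} or System Level Synthesis~\cite{chen20}. Chen, Matni, Morari and Preciado~\cite{chen21} consider model errors bounded in the $\ell_\infty$ induced norm. They collect all uncertainty in one \emph{lumped} term and optimize bounds on this term together with the controller. Their convex program is exact for horizon one, and in a planar example it nearly recovers the maximal robust control invariant set. This raises the question whether conservatism can be removed altogether. Is there a design procedure, however expensive, that returns a robust controller when one exists and otherwise reports that none does?

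Half of such a procedure is available. Robustly stabilizable systems have polyhedral control Lyapunov functions~\cite{blanchini}, so an exhaustive search succeeds whenever a controller exists. Related set iterations approximate the optimal peak-to-peak gain~\cite{shamma}. For the stronger requirement of quadratic stabilizability under a spectral norm bound there is an exact test~\cite{kpz}.

On the negative side, approximating the joint spectral radius is NP-hard~\cite{tb97}, and verifying control invariance of a polytope is coNP-complete~\cite{villanueva}. Stability of a given saturated linear system~\cite{bbkt} or a given MPC loop~\cite{lofberg} is undecidable, but these results do not address the existence of a controller. The closest work is that of Blondel and Tsitsiklis~\cite{bt00}, who prove that boundedness under arbitrary switching is undecidable; see~\cite{bc03} for fixed dimension and~\cite{ct27} for continuous time. Those reductions separate marginal stability from instability. They do not apply to asymptotic stability, whose decidability is a long-standing problem~\cite[Problem 10.2]{unsolved}. To our knowledge, the decidability of robust stabilizability was unknown even for general polytopic uncertainty.

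In this work we show that it is undecidable already for the uncertainty sets of~\cite{chen21}. Because stabilizability has finite certificates, a halting machine must yield a strictly stabilizable system, while in the hard non-halting cases the system must lie exactly on the threshold. We achieve this by storing the symbols of the machine with random signs, so that the errors made in reading them average to zero. A control input then replaces the average by a worst case. Finally we use the observation, central to~\cite{chen21}, that the radius of the lumped uncertainty depends on the controller's decisions. In our system this radius accumulates the cost of the simulated computation. The paper makes three contributions.
\begin{enumerate}
\item For any fixed rationals $0<\epsilon_A<1$ and $\epsilon_B\geq0$, we prove that robust stabilizability by nonlinear state feedback under time-varying $\ell_\infty$-bounded model errors is equivalent to the halting problem, in one fixed dimension (Theorem~\ref{thm:main}).
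\item We extend undecidability, still for nonlinear feedback, to dynamic $\ell_\infty$-bounded uncertainty, to strict peak-to-peak gain bounds, and to one scalar time-varying parameter (Corollaries~\ref{cor:variants} and~\ref{cor:scalar}).
\item We show that the bounded semialgebraic invariant sets that tolerate a positive disturbance, and hence the corresponding recursively feasible MPC problems, admit no computable size bound (Theorem~\ref{thm:size}). A positive tolerance on $\epsilon_A$ restores such a bound (Proposition~\ref{prop:tolerance}).
\end{enumerate}

Section~\ref{sec:formulation} states the problems and Section~\ref{sec:invariant} relates them to invariant sets. Section~\ref{sec:reduction} builds the reduction. Its consequences for stabilization and for MPC are drawn in Sections~\ref{sec:undecidable} and~\ref{sec:mpc}, and Section~\ref{sec:conclusion} lists the cases left open.

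\paragraph{Notation}
We write $\norm{\cdot}$ for the $\ell_\infty$ norm and the matrix norm it induces, $\B$ for the closed $\ell_\infty$ unit ball, $e_i$ for a standard basis vector and $\mathbf{1}$ for the all-ones vector. The map $\sgn$ acts entrywise, with $\sgn(0)=1$. Sums of sets are Minkowski sums. A \emph{polyhedral seminorm} is a function $z\mapsto\norm{Pz}$ with $P$ a rational matrix. The maximum of $\norm{Pz}$ and $\norm{P'z}$ is of this form, with the rows of $P$ and $P'$ stacked. So is their sum, with rows $P_i\pm P'_l$ for all $i,l$.

\section{Problem Formulation}
\label{sec:formulation}
We study the system
\begin{equation}\label{eq:system}
x(k+1)=(\hat A+\Delta_A(k))x(k)+(\hat B+\Delta_B(k))u(k)+w(k),\quad k\geq0,
\end{equation}
with state $x(k)\in\R^{n_x}$, input $u(k)\in\R^{n_u}$ and rational nominal matrices $(\hat A,\hat B)$. At each time the uncertainty takes arbitrary values in the sets used in~\cite{chen21}:
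\begin{equation}\label{eq:sets}
\mathcal P_A=\{\Delta_A : \norm{\Delta_A}\leq\epsilon_A\},\quad
\mathcal P_B=\{\Delta_B : \norm{\Delta_B}\leq\epsilon_B\},\quad
\mathcal W=\sigma_w\B.
\end{equation}
A \emph{causal controller} is any sequence of maps $u(k)=\pi_k(x(0),\dots,x(k))$. No linearity or regularity is required.

\begin{definition}[Robust stabilizability]\label{def:stab}
System~\eqref{eq:system} is robustly stabilizable if there are a causal controller and constants $c\geq1$, $0<\rho<1$ such that $\norm{x(k)}\leq c\rho^k\norm{x(0)}$ for all $k$, all $x(0)$ and all admissible model errors, when $w=0$.
\end{definition}

\begin{problem}[Existence of a robust controller]\label{prob:decide}
Fix $\epsilon_A$ and $\epsilon_B$. Given $(\hat A,\hat B)$, decide whether system~\eqref{eq:system} is robustly stabilizable.
\end{problem}

\begin{definition}[Robust control invariance]
A nonempty set $\mathcal C\subseteq\R^{n_x}$ is robust control invariant (RCI) at level $\sigma_w$ if every $x\in\mathcal C$ has an input $u$ such that $(\hat A+\Delta_A)x+(\hat B+\Delta_B)u+w\in\mathcal C$ for all $\Delta_A\in\mathcal P_A$, $\Delta_B\in\mathcal P_B$ and $w\in\sigma_w\B$.
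\end{definition}

We call an MPC scheme \emph{recursively feasible} if, from every feasible state, the applied input leads to a feasible state for all values in~\eqref{eq:sets}. Its feasible set, if nonempty, is then RCI. This condition involves one step only, so it reads the same whether the model error is time-varying or, as in~\cite{chen21}, constant.

\begin{problem}[Size of a robust MPC]\label{prob:size}
Bound, in terms of the data of a robustly stabilizable system, the size of an MPC problem that has a nonempty bounded feasible set and is recursively feasible for some $\sigma_w>0$.
\end{problem}

We treat Problem~\ref{prob:decide} in Section~\ref{sec:undecidable} and Problem~\ref{prob:size} in Section~\ref{sec:mpc}. Both sections use Tarski's theorem~\cite{tarski}: there is an algorithm that decides first-order sentences over the real numbers built from polynomial inequalities with rational coefficients.

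\section{Lumped uncertainty and invariant sets}
\label{sec:invariant}
Following~\cite{bujarbaruah,chen21}, we call $\eta=\Delta_Ax+\Delta_Bu+w$ the lumped uncertainty, and we put
\begin{equation*}
\sigma(x,u)=\epsilon_A\norm{x}+\epsilon_B\norm{u}.
\end{equation*}
The next fact underlies the horizon-one exactness result of~\cite{chen21}.

\begin{lemma}\label{lem:lump}
For given $(x,u)$, the possible values of $\eta$ form the ball $(\sigma(x,u)+\sigma_w)\B$. For $\xi\in\{\pm1\}^{n_x}$, the value $(\sigma(x,u)+\sigma_w)\xi$ is attained at a vertex of $\mathcal P_A\times\mathcal P_B$.
\end{lemma}
\begin{proof}
The triangle inequality gives one inclusion. For the other, let $\xi\in\B$ and choose $i,l$ with $\abs{x_i}=\norm{x}$ and $\abs{u_l}=\norm{u}$. Take $\Delta_A=\epsilon_A\sgn(x_i)\xi e_i^\top$, $\Delta_B=\epsilon_B\sgn(u_l)\xi e_l^\top$ and $w=\sigma_w\xi$. The set $\mathcal P_A\times\mathcal P_B$ is a product of $\ell_1$ balls, one for each row of each matrix, so this choice is a vertex when $\xi$ is a sign vector.
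\end{proof}

If $\epsilon_A\geq1$, Lemma~\ref{lem:lump} lets the uncertainty keep $\norm{x(k)}$ from decreasing, and no system is robustly stabilizable. We therefore take $\epsilon_A<1$. The following equivalences are essentially due to Blanchini~\cite{blanchini} and use the vertex controller of~\cite{gutman}.

\begin{lemma}\label{lem:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] System~\eqref{eq:system} is robustly stabilizable.
\item[(b)] Some bounded set is RCI at a positive level.
\item[(c)] Some polytope $\mathcal V=-\mathcal V$ is RCI at a positive level.
\item[(d)] Some continuous piecewise linear feedback $u=\pi(x)$ achieves $\norm{x(k)}\leq c\rho^k\norm{x(0)}+c\sup_t\norm{w(t)}$ for all admissible model errors, with constants $c\geq1$ and $0<\rho<1$.
\end{enumerate}
Moreover, if a subset of $\B$ is RCI at level $\sigma_w>0$, then (c) holds at level $\sigma_w/2$ with at most $2\lceil4/\sigma_w\rceil^{n_x}$ vertices.
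\end{lemma}
\begin{proof}
See Appendix~\ref{proof:equiv}.
\end{proof}

Suppose (c) holds and the state and input constraint sets contain the origin in their interiors. A small multiple of $\mathcal V$ then satisfies the constraints, and a one-step MPC with this terminal set is recursively feasible for small $\sigma_w$. Thus the scheme sought in Problem~\ref{prob:size} always exists, and only its size is in question.

\section{Reduction from the halting problem}
\label{sec:reduction}
The reduction has three steps. We first express halting as a strict inequality for the value of a stochastic control problem. We then turn that problem into a deterministic game, and finally embed the game in system~\eqref{eq:system}.

\subsection{Encoding a machine with random signs}
\label{sec:machine}
We use a machine with a finite set $\mathcal Q$ of control states and two stacks over the alphabet $\{1,2,3\}$. Each control state carries one of three instructions: \emph{push} a given symbol on a given stack and go to a given state; \emph{pop} a given stack and go to a state that depends on the popped symbol; or \emph{halt}. On input $\mathsf p\in\{1,2\}^*$, the first stack initially holds $\mathsf p$ above one symbol $3$, and the second is empty. We fix one machine $\mathsf M$ such that:
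\begin{enumerate}
\item[(M1)] it never pops an empty stack;
\item[(M2)] on every input it pops all the initial symbols, and it does not halt before doing so;
\item[(M3)] the set of inputs on which it halts is $\Sigma^0_1$-complete, that is, many-one equivalent to the halting problem.
\end{enumerate}
Such a machine exists because two stacks can hold the two halves of the tape of a universal Turing machine~\cite{hopcroft}. It uses $3$ as a bottom marker that is pushed back whenever it is popped. It begins by marking the second stack and moving $\mathsf p$ onto it, until the marker of the first stack has been popped.

We give each stored symbol $l$ a sign and represent it by $\pm e_l$, an element of $\mathcal A=\{\pm e_1,\pm e_2,\pm e_3\}\subset\R^3$. In the spirit of the Cantor set encoding of~\cite{siegelmann}, a stack with signed symbols $a_0,a_1,\dots$ from the top down has the code $\zeta=\sum_i4^{-i}a_i$. Then $\norm{\zeta}\leq4/3$. For a nonempty stack $\norm{\zeta-a_0}\leq1/3$, and hence
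\begin{equation}\label{eq:gap}
a_0^\top\zeta\geq\tfrac23,\qquad a^\top\zeta\leq\tfrac13\quad\text{for all } a\in\mathcal A\setminus\{a_0\}.
\end{equation}

A vector $y\in\R^d$, $d=7\abs{\mathcal Q}$, has one block $(\zeta_0,\zeta_1,\zeta_2)\in\R\times\R^3\times\R^3$ for each control state. A \emph{configuration vector} has a single nonzero block, that of the current control state, in which $\zeta_0=1$ and $\zeta_1,\zeta_2$ are the stack codes. Let $y_0$ be the initial configuration vector, with all signs positive.

For $a\in\mathcal A$ and $\omega\in\{\pm1\}$ we define a matrix $N_{a,\omega}$ and a vector $c_a$ by their action on vectors $y$ supported on the block of a single state $q$, extended by linearity.
\begin{itemize}
\item If $q$ pushes $l$ on stack $i$, then $N_{a,\omega}$ replaces $\zeta_i$ by $\zeta_i/4+\omega\zeta_0e_l$ and moves the block to the next state. We set $c_a^\top y=3\zeta_0$.
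\item If $q$ pops stack $i$ and $a=\pm e_l$, then $N_{a,\omega}$ replaces $\zeta_i$ by $4(\zeta_i-\zeta_0a)$ and moves the block to the state prescribed for the symbol $l$. We set $c_a^\top y=2\zeta_0+a^\top\zeta_i$.
\item If $q$ halts, then $N_{a,\omega}y=0$ and $c_a^\top y=0$.
\end{itemize}
Thus $\omega$ is the sign of a pushed symbol, $a$ is a claim about a popped symbol, and $c_a^\top y$ is a reward. As in rational proofs~\cite{azar}, the reward will make the true claim the best one.

Fix an integer $R\geq3$ that bounds all $\norm{N_{a,\omega}}$ and $\norm{c_a}_1$. Put $M_{a,\omega}=N_{a,\omega}/(9R^2)$, so that $\norm{M_{a,\omega}}\leq1/(9R)$, and consider the Bellman equation
\begin{equation}\label{eq:bellman}
J(y)=\max_{a\in\mathcal A}Q_a(y),\qquad Q_a(y)=\abs{c_a^\top y}+\frac13\sum_{\omega=\pm1}J(M_{a,\omega}y).
\end{equation}
The weight $1/3$ leaves room for a third outcome, added in the next subsection. Value iteration from zero gives a nondecreasing sequence of seminorms bounded by $3R\norm{y}$. From now on $J$ denotes its limit, which is a seminorm, solves~\eqref{eq:bellman} and satisfies $J(y)\leq3R\norm{y}$.

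\begin{lemma}\label{lem:machine}
From $\mathsf p$ one can compute a rational number $J^*\in(0,4)$ such that $J(y_0)<J^*$ if $\mathsf M$ halts on $\mathsf p$, and $J(y_0)=J^*$ otherwise.
\end{lemma}
\begin{proof}
Let $y$ be a configuration vector. Since $\norm{y}\leq4/3$, we have $c_a^\top y\geq0$, and the second term of $Q_a(y)$ lies between $0$ and
\begin{equation*}
\frac23\cdot3R\cdot\frac1{9R}\cdot\frac43=\frac8{27}<\frac13.
\end{equation*}
If $y$ pops a nonempty stack, then by~\eqref{eq:gap} the maximum in~\eqref{eq:bellman} is attained at the true top symbol $a_0$. For the other instructions $Q_a(y)$ does not depend on $a$.

Let $\omega_0,\omega_1,\dots$ be independent uniform signs. Let $y_{t+1}=N_{a,\omega_t}y_t$ and $r_t=c_a^\top y_t$, where $a$ is the true top symbol at each pop, which exists by (M1). This process follows the computation of $\mathsf M$. In particular, the control states, the unsigned symbols and the times at which they are pushed are deterministic. Iterating~\eqref{eq:bellman}, and using the homogeneity of $J$ and the boundedness of $y_t$, we obtain
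\begin{equation*}
J(y_0)=\sum_{t\geq0}\beta^t\,\mathbb E\,r_t,\qquad\beta=\frac2{27R^2}.
\end{equation*}

At a push, $r_t=3$. At a pop from a stack with signed symbols $a_0,a_1,\dots$,
\begin{equation}\label{eq:reading}
r_t=3+\sum_{i\geq1}4^{-i}a_0^\top a_i\in\left[\tfrac83,\tfrac{10}3\right].
\end{equation}
If $a_0$ was pushed by the machine, its sign is uniform and independent of the symbols beneath it, so $\mathbb E\,r_t=3$. If $a_0$ is an initial symbol, then so are those beneath it, and $r_t$ is a deterministic rational number. By (M2), the finite set $I$ of times at which initial symbols are popped can be found by simulation. Define
\begin{equation*}
J^*=\frac3{1-\beta}+\sum_{t\in I}\beta^t(r_t-3),
\end{equation*}
which lies in $(0,4)$ by~\eqref{eq:reading}. If $\mathsf M$ never halts, then $J(y_0)=J^*$. If it reaches a halting state at time $T$, then $T>\max I$ and $r_t=0$ for $t\geq T$, so $J(y_0)=J^*-3\beta^T/(1-\beta)$.
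\end{proof}

\begin{remark}
One might try to avoid the random signs by recognizing correct steps through linear equations in $y$. The vectors that admit $t$ further correct steps would then form a finite union of subspaces. A descending chain of such sets stabilizes, so the existence of an infinite correct run would be decidable. Our correct steps are instead recognized by the inequalities~\eqref{eq:gap}, and the reading error in~\eqref{eq:reading} vanishes only on average.
\end{remark}

\subsection{Replacing chance by a control input}
\label{sec:game}
System~\eqref{eq:system} contains no randomness, so the opponent will choose $\omega$ as well as $a$. To recover the average, we let the controller place a fair bet on $\omega$ beforehand. This is the hedging principle of game-theoretic probability~\cite{shafer}. We also add an outcome $\omega=0$ that restarts the machine.

Let $\mathcal J=\mathcal A\times\{-1,0,1\}$, a set of $18$ \emph{modes}. For $\mu\in\R$ put
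\begin{equation*}
Y_{a,\pm1}(y,\mu)=M_{a,\pm1}y,\qquad Y_{a,0}(y,\mu)=\mu y_0.
\end{equation*}
The state of the game is $s=(y,h)\in\R^d\times\R^{\mathcal J}$, where $\abs{h_j}$ is a debt that falls due if mode $j$ occurs. In each round the opponent picks a mode $j=(a,\omega)$ and a scalar $\mu$. The controller then picks the next state $s'=(y',h')$ and pays
\begin{equation}\label{eq:cost}
f_j(s,s',\mu)=\abs{c_a^\top y}+\abs{h_j}+3R\norm{y'-Y_j(y,\mu)}+\max_{a'\in\mathcal A}\Big\lvert K\mu-\frac13\sum_{\omega'=-1}^{1}h'_{a',\omega'}\Big\rvert,
\end{equation}
where $K=6R$. The third term enforces the update of $y$. The last term is a new charge, which the controller may defer by taking on debts with the same average. Each $f_j$ is a polyhedral seminorm, and bounding its terms separately gives
\begin{equation}\label{eq:lipschitz}
f_j(s,s',\mu)\leq\Lambda\max\{\norm{s},\norm{s'},\abs{\mu}\},\qquad\Lambda=16R.
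\end{equation}
The next lemma shows that the optimal cost per round is exactly
\begin{equation*}
v=K+J(y_0)/3.
\end{equation*}

\begin{lemma}\label{lem:game}
The costs~\eqref{eq:cost} have the following properties.
\begin{enumerate}
\item There is a compact set $\mathcal S$ with $0\in\mathcal S\subseteq K\B$ such that for all $s\in\mathcal S$, $j\in\mathcal J$ and $\abs{\mu}\leq1$, some $s'\in\mathcal S$ satisfies $f_j(s,s',\mu)\leq v$.
\item There is a seminorm $\Psi$ with $\Psi(s)\leq\Lambda\norm{s}$ such that for all $s$ and $\mu$, some $j\in\mathcal J$ satisfies
\begin{equation}\label{eq:dissipation}
f_j(s,s',\mu)+\Psi(s')\geq\Psi(s)+v\abs{\mu}\quad\text{for all } s'.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $j=(a,\omega)$ let $g_j(y)=\abs{c_a^\top y}+J(Y_j(y,1))$. If $\norm{y}\leq4/3$, then $0\leq g_j(y)\leq4R/3+4R\leq K$. By~\eqref{eq:bellman},
\begin{equation}\label{eq:average}
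\frac13\sum_{\omega=-1}^1g_{a,\omega}(y)=Q_a(y)+J(y_0)/3.
\end{equation}
Define
\begin{equation*}
\mathcal S=\{(y,h):\norm{y}\leq4/3,\ \abs{h_i}\leq K-g_i(y)\text{ for all } i\in\mathcal J\}.
\end{equation*}
Given $s\in\mathcal S$, $j$ and $\abs{\mu}\leq1$, choose $y'=Y_j(y,\mu)$ and $h'_i=\mu(K-g_i(y'))$. Then $s'\in\mathcal S$, and the third term of~\eqref{eq:cost} vanishes. By~\eqref{eq:average}, the last term is at most $J(y')+J(y_0)/3$. Since $\abs{c_a^\top y}+J(y')\leq g_j(y)$, we get
\begin{equation*}
f_j(s,s',\mu)\leq g_j(y)+\abs{h_j}+J(y_0)/3\leq v.
\end{equation*}

2. Define the seminorm
\begin{equation*}
\Psi(y,h)=\max_{a\in\mathcal A}\Big\{Q_a(y)+\frac13\sum_{\omega=-1}^1\abs{h_{a,\omega}}\Big\}\leq(3R+1)\norm{(y,h)}.
\end{equation*}
For any $s'$, evaluate both $\Psi(s')$ and the last term of~\eqref{eq:cost} at an $a'$ with $Q_{a'}(y')=J(y')$. By the triangle inequality their sum is at least $J(y')+K\abs{\mu}$. Also, $J(y')+3R\norm{y'-Y_j(y,\mu)}\geq J(Y_j(y,\mu))$. Hence, for every $j=(a,\omega)$ and every $s'$,
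\begin{equation*}
f_j(s,s',\mu)+\Psi(s')\geq K\abs{\mu}+\abs{c_a^\top y}+\abs{h_j}+J(Y_j(y,\mu)).
\end{equation*}
Let $a$ attain the maximum in $\Psi(s)$. The right-hand side does not depend on $s'$, and its average over the three values of $\omega$ equals $\Psi(s)+v\abs{\mu}$. Some $\omega$ reaches at least this average.
\end{proof}

With $v^*=K+J^*/3\leq2K$, Lemma~\ref{lem:machine} says that $v<v^*$ if $\mathsf M$ halts on $\mathsf p$, and $v=v^*$ otherwise.

\subsection{Construction of the uncertain system}
\label{sec:plant}
We now let the lumped uncertainty play the opponent, and we arrange that each payment enlarges the radius of later uncertainty. Because the uncertainty is unstructured, it also corrupts the coordinates that store $s$. We therefore give the controller just enough free authority to undo this corruption. By convexity, the opponent can always make it use up that authority; this is a form of R{\aa}dstr\"om's cancellation law~\cite{radstrom}.

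Let $0<\epsilon_A<1$ and $\epsilon_B\geq0$ be rational, and set
\begin{equation}\label{eq:constants}
\alpha=\frac{1-\epsilon_A}5,\quad\tau=\frac\alpha K,\quad\kappa=\frac\alpha{9\Lambda},\quad
b=\begin{cases}\alpha&\text{if }\epsilon_B>0,\\0&\text{if }\epsilon_B=0,\end{cases}\quad
\chi=1-\epsilon_A-\alpha-b-\kappa\tau v^*.
\end{equation}
Since $\kappa\tau v^*\leq2\kappa\alpha\leq\alpha$, we have $\chi\geq2\alpha$.

The state is $x=(o,s,\nu,\mu)$. Here $o$ records the payment, $s\in\R^{d+18}$ stores the state of the game, $\nu\in\R^{\mathcal J}$ selects the mode, and $\mu\in\R$. The input has three parts,
\begin{equation*}
(\hat s,s',\hat\mu)=\begin{cases}(\epsilon_B/\alpha)\,u&\text{if }\epsilon_B>0,\\u&\text{if }\epsilon_B=0,\end{cases}
\end{equation*}
namely a corrected copy of $s$, the next state of the game, and a copy of $\mu$. In both cases
\begin{equation}\label{eq:inputnorm}
\epsilon_B\norm{u}=b\norm{(\hat s,s',\hat\mu)}.
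\end{equation}

For $j\in\mathcal J$ let $\theta_j=\mathbf1-2e_j\in\{\pm1\}^{\mathcal J}$ and $\ell_j(\nu)=\abs{\theta_j^\top\nu}/18$. Then $\ell_j(\nu)\leq\norm{\nu}$ and $\ell_j(\theta_j)=1$. For $i\neq j$ we have $\norm{\theta_i\pm\theta_j}_1\leq32$, so
\begin{equation}\label{eq:selector}
\ell_i(\nu)+\ell_j(\nu)\leq\tfrac{16}9\norm{\nu}.
\end{equation}
The total payment is the polyhedral seminorm
\begin{equation}\label{eq:G}
G(x,u)=\alpha\max\{\abs{\mu},\norm{s-\hat s}\}+b\abs{\hat\mu-\mu}+\max_{j\in\mathcal J}\big\{\chi\ell_j(\nu)+\kappa f_j(\hat s,s',\tau\mu)\big\}.
\end{equation}
Expanding the sums and maxima gives a rational matrix $P$ with $G(x,u)=\norm{Pz}$, where $z=(s,\nu,\mu,u)$. We keep zero and repeated rows, so the size of $P$ does not depend on $\mathsf p$, $\epsilon_A$ or $\epsilon_B$. The block $o$ has one entry for each row of $P$, and the nominal dynamics are
\begin{equation}\label{eq:plant}
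\hat Ax+\hat Bu=\big(\epsilon_A^{-1}Pz,\ s',\ 0,\ 0\big).
\end{equation}
These matrices are rational and computable from $(\mathsf p,\epsilon_A,\epsilon_B)$. They satisfy $\hat A^2=0$. The dimensions $n_x,n_u$ depend only on $\mathsf M$, and they keep these values in Sections~\ref{sec:undecidable} and~\ref{sec:mpc} unless stated otherwise. They are large, and we make no attempt to reduce them.

\begin{theorem}\label{thm:reduction}
Let $0<\epsilon_A<1$ and $\epsilon_B\geq0$ be rational, and let $(\hat A,\hat B)$ be given by~\eqref{eq:plant}.
\begin{enumerate}
\item If $\mathsf M$ halts on $\mathsf p$, there are $\delta>0$ and a compact set $\mathcal C\ni0$ such that every $x\in\mathcal C$ has an input $u$ with
\begin{equation}\label{eq:halting}
\epsilon_A\norm{x}\leq1-b-\delta,\qquad\epsilon_B\norm{u}\leq b,\qquad\hat Ax+\hat Bu+\B\subseteq\mathcal C.
\end{equation}
In particular, $\mathcal C$ is RCI at level $\delta$.
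\item If $\mathsf M$ does not halt on $\mathsf p$, then for every $\sigma_w\geq0$ there is a rule that assigns to each $(x,u)$ a vertex of $\mathcal P_A\times\mathcal P_B$ and a disturbance in $\sigma_w\B$, under which every initial state and every input sequence satisfy
\begin{equation}\label{eq:growth}
\norm{x(k)}\geq\tfrac12\big(\epsilon_A\norm{x(0)}+k\sigma_w\big),\quad k\geq0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The constant $\chi$ is chosen so that the radius of the lumped uncertainty exactly reproduces itself when the game costs $v^*$ per round. The two claims follow from the two parts of Lemma~\ref{lem:game}. The full argument is given in Appendix~\ref{proof:reduction}.
\end{proof}

\section{Undecidability of robust stabilization}
\label{sec:undecidable}
We can now answer Problem~\ref{prob:decide}.

\begin{theorem}[Undecidability]\label{thm:main}
There are integers $n_x,n_u$ such that for all rationals $0<\epsilon_A<1$ and $\epsilon_B\geq0$, the set of pairs $(\hat A,\hat B)\in\mathbb Q^{n_x\times n_x}\times\mathbb Q^{n_x\times n_u}$ for which system~\eqref{eq:system} is robustly stabilizable is $\Sigma^0_1$-complete. In particular it is undecidable, even under the restriction $\hat A^2=0$.
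\end{theorem}
\begin{proof}
If $\mathsf M$ halts on $\mathsf p$, the system~\eqref{eq:plant} is robustly stabilizable by Theorem~\ref{thm:reduction} and Lemma~\ref{lem:equiv}. Otherwise~\eqref{eq:growth} with $\sigma_w=0$ shows that no controller drives any nonzero state to the origin for all model errors. Hardness follows from (M3).

For each $m$, the existence of a polytope with at most $m$ vertices that is RCI at a positive level is a first-order sentence. We decide these sentences for $m=1,2,\dots$ and stop at the first true one. By Lemma~\ref{lem:equiv}, this search stops exactly on the robustly stabilizable systems, so their set is in $\Sigma^0_1$.
\end{proof}

The two cases of Theorem~\ref{thm:reduction} are far enough apart that the conclusion does not depend on the details of Definition~\ref{def:stab}. It also covers the \emph{dynamic} uncertainty of~\cite{chen20}. There, $\Delta_A(k)x(k)$ is replaced by a linear function of $(x(0),\dots,x(k))$ of induced norm at most $\epsilon_A$, and likewise for the input.

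\begin{corollary}\label{cor:variants}
Fix rationals $0<\epsilon_A<1$, $\epsilon_B\geq0$, $\sigma_w>0$ and $\gamma>1$. Each of the following properties of a rational pair $(\hat A,\hat B)$ is undecidable.
\begin{enumerate}
\item Some causal controller achieves $x(k)\to0$ for all $x(0)$ and all admissible model errors, when $w=0$.
\item Some bounded set is RCI at level $\sigma_w$.
\item Some causal controller keeps the state bounded from $x(0)=0$, under all dynamic uncertainty and all disturbances in $\sigma_w\B$.
\item For the system $x(k+1)=\hat Ax(k)+\hat Bu(k)+\eta(k)$ with $x(0)=0$, some causal controller makes the supremum of $\norm{x(k)}$, over all $k$ and all sequences $\eta$ in $\B$, strictly less than $\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
We show that for the pair~\eqref{eq:plant} each property holds exactly when $\mathsf M$ halts. If it does not halt, \eqref{eq:growth} excludes properties 1--3. If it halts, property 1 follows from Lemma~\ref{lem:equiv}. For properties 2 and 3 we may rescale states and inputs and assume $\sigma_w=\delta$. Then $\mathcal C$ is RCI. Under dynamic uncertainty, the bounds~\eqref{eq:halting} at all times up to $k$ give $\norm{\eta(k)}\leq1$, so by induction the state stays in $\mathcal C$.

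For property 4, apply the construction with $\epsilon_A=1/\gamma$ and $\epsilon_B=0$. If $\mathsf M$ halts, \eqref{eq:halting} gives the bound $(1-\delta)\gamma$. Conversely, suppose a controller achieves a bound $\gamma'<\gamma$, and apply it to~\eqref{eq:system} with $\sigma_w=1-\gamma'/\gamma$. By induction, $\norm{\eta(k)}\leq1$ and $\norm{x(k)}\leq\gamma'$ for all $k$. This is incompatible with~\eqref{eq:growth}, so $\mathsf M$ halts.
\end{proof}

Property 4 is the strict feasibility question of $\ell_1$-optimal control by nonlinear state feedback~\cite{shamma}. Since $\mathcal P_A\times\mathcal P_B$ is a polytope, Theorem~\ref{thm:main} also settles polytopic uncertainty. In fact a segment of state matrices is enough.

\begin{corollary}\label{cor:scalar}
Robust stabilizability of $\tilde x(k+1)=(A_0+\vartheta(k)A_1)\tilde x(k)+Bu(k)$, with an unmeasured scalar $\vartheta(k)\in[0,1]$ and rational $A_0,A_1,B$ of a suitable fixed size, is undecidable.
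\end{corollary}
\begin{proof}
Take $\epsilon_A=\epsilon_B=1/2$ in~\eqref{eq:plant}, and list the vertex systems of~\eqref{eq:system}, with repetitions, as $[A^{i}\ B^{i}]$ for $i=1,\dots,2^m$. Let $\tilde x=(x,z_0,\dots,z_m)$, where $z_l$ has $2^l$ blocks $z_{l,i}\in\R^{n_x+n_u}$, and let
\begin{equation*}
z_0^+=(x,u),\qquad z_{l+1}^+=(\vartheta z_l,(1-\vartheta)z_l)\ \ (0\leq l<m),\qquad x^+=\sum_i[A^i\ B^i]z_{m,i},
\end{equation*}
where $^+$ marks the next value. Then $x(k+m+2)$ is a convex combination of the points $A^ix(k)+B^iu(k)$. Its weights are determined by $\vartheta(k+1),\dots,\vartheta(k+m)$, and these can select any single $i$. Hence each of the $m+2$ interleaved subsequences of $x$ is a trajectory of~\eqref{eq:system} with $w=0$.

If $\mathsf M$ halts, the feedback of Lemma~\ref{lem:equiv}(d) makes all these subsequences, and with them the registers $z_l$, decay exponentially. Otherwise the rule of Theorem~\ref{thm:reduction} can be applied to one subsequence, which then does not converge to zero when its initial value is nonzero.
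\end{proof}

\section{Limits of inner approximation in robust MPC}
\label{sec:mpc}
To answer Problem~\ref{prob:size} we need a measure of size that is not tied to a particular design.

\begin{definition}[Format]
A subset of $\R^{n_x}$ has format at most $m$ if it is a union of at most $m$ sets of the form
\begin{equation*}
\{x:\exists z\in\R^m\text{ with } p_i(x,z)\geq0,\ i=1,\dots,m\},
\end{equation*}
where the $p_i$ are polynomials of degree at most $m$ with arbitrary real coefficients.
\end{definition}

The feasible set of a linear, quadratic or semidefinite program whose constraints depend polynomially on $x$ has format bounded by a computable function of the dimensions and degrees of the program, including those of its terminal constraint. The union accommodates adaptive horizons such as that of~\cite{chen21}. Since the coefficients are arbitrary, we place no limit on the offline effort spent on gains, tubes or terminal sets.

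\begin{theorem}\label{thm:size}
Fix rationals $0<\epsilon_A<1$ and $\epsilon_B\geq0$, and let $\varphi$ be any computable function with positive integer values. There is a robustly stabilizable rational pair $(\hat A,\hat B)$, of the fixed dimensions $n_x,n_u$ and of some bit length $L$, such that:
\begin{enumerate}
\item no bounded set of format at most $\varphi(L)$ is RCI at a positive level;
\item no subset of $\B$ is RCI at level $1/\varphi(L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
A polytope with $V$ vertices has format at most $V+2n_x+2$, as one sees by using the convex weights as variables. Put $m(L)=2(4\varphi(L))^{n_x}+2n_x+2$. By the last statement of Lemma~\ref{lem:equiv}, a system that violates either claim has a bounded set of format at most $m(L)$ that is RCI at a positive level.

The existence of such a set is a first-order sentence, in which we quantify over the coefficients of the polynomials, the bound and the level. By Lemma~\ref{lem:equiv}, this sentence implies robust stabilizability. If every robustly stabilizable system violated one of the claims, the sentence would be equivalent to robust stabilizability. Tarski's algorithm would then contradict Theorem~\ref{thm:main}.
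\end{proof}

Consider any family of MPC designs with bounded feasible sets whose format is computably bounded in the data, whether polynomially, exponentially or worse. By the first claim, on some robustly stabilizable system it has, for every $\sigma_w>0$, either an empty feasible set or no recursive feasibility. By Section~\ref{sec:invariant}, a recursively feasible scheme for that system nevertheless exists when $\sigma_w$ is small.

The systems responsible for this lie very close to the boundary of stabilizability, as the following complement shows.

\begin{proposition}\label{prop:tolerance}
There is an algorithm that takes rational $\hat A,\hat B$ of any dimensions, rational bounds $\epsilon_A,\epsilon_B\geq0$ and a rational tolerance $\epsilon_0\in(0,1)$, and always terminates. It accepts if the system is robustly stabilizable for the bounds $(\epsilon_A+\epsilon_0,\epsilon_B)$, and it rejects if the system is not robustly stabilizable for $(\epsilon_A,\epsilon_B)$. In the first case a polytope with at most $2\lceil4/\epsilon_0^2\rceil^{n_x}$ vertices is RCI at a positive level for $(\epsilon_A,\epsilon_B)$.
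\end{proposition}
\begin{proof}
In the first case, take the polytope $\mathcal V$ of Lemma~\ref{lem:equiv}(c) for the larger bounds, scaled so that $\max_{x\in\mathcal V}\norm{x}=1$. By Lemma~\ref{lem:lump} at a point of norm one, $\mathcal V$ contains a translate of $\epsilon_0\B$. By symmetry and convexity it contains $\epsilon_0\B$, so each vertex has norm at least $\epsilon_0$. Returning to the bound $\epsilon_A$ therefore frees a radius of at least $\epsilon_0^2$ at each vertex. By convexity, $\mathcal V$ is RCI at level $\epsilon_0^2$ for $(\epsilon_A,\epsilon_B)$, and Lemma~\ref{lem:equiv} gives the vertex count. The algorithm decides by Tarski's theorem whether a polytope with that many vertices is RCI at a positive level. In the second case there is none, again by Lemma~\ref{lem:equiv}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have shown that robust stabilizability by nonlinear state feedback is undecidable for discrete-time linear systems with time-varying $\ell_\infty$-bounded model errors, for all fixed rationals $0<\epsilon_A<1$ and $\epsilon_B\geq0$. Some conservatism is therefore unavoidable in any sound design procedure that always terminates, although it can be made arbitrarily small when measured in $\epsilon_A$. Our proof relies on a control input that depends nonlinearly on the state. It leaves open the same question for linear feedback, and for systems without inputs, which is the stability problem of~\cite[Problem 10.2]{unsolved}. It also does not cover spectral norm bounds or the case $\epsilon_A=0<\epsilon_B$.

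\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:equiv}}
\label{proof:equiv}
Let $\mathcal R(x,u)=\hat Ax+\hat Bu+\sigma(x,u)\B$ be the set of successors when $w=0$. We use two facts. First, for fixed model errors the successor is linear in $(x,u)$, so the pairs $(x,u)$ for which $\mathcal R(x,u)+\sigma_w\B$ lies in a given convex set form a convex set. Second, a nonempty compact convex summand can be cancelled from an inclusion between compact convex sets, as one sees from support functions.

(a)$\Rightarrow$(b). Let $\mathcal C$ be the convex hull of the points $\rho^{-k}x(k)$, over all $k$ and all closed-loop trajectories with $\norm{x(0)}\leq1$ and $w=0$. Then $\B\subseteq\mathcal C\subseteq c\B$. A trajectory can be continued with any model error, so $\mathcal R(\rho^{-k}x(k),\rho^{-k}u(k))\subseteq\rho\mathcal C$. By the first fact, every $x\in\mathcal C$ has an input with $\mathcal R(x,u)\subseteq\rho\mathcal C$. Since $\rho\mathcal C+(1-\rho)\B\subseteq\mathcal C$, the set $\mathcal C$ is RCI at level $1-\rho$.

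(b)$\Rightarrow$(c) and the vertex count. After scaling, let $\mathcal C\subseteq\B$ be RCI at level $\sigma_w>0$. Cover $\B$ by $\lceil4/\sigma_w\rceil^{n_x}$ cubes of side at most $\sigma_w/2$. Choose a point $x_i\in\mathcal C$, with its input $u_i$, in each cube that meets $\mathcal C$, and let $\mathcal V=\conv\{\pm x_i\}$. Then
\begin{equation*}
\mathcal R(x_i,u_i)+\sigma_w\B\subseteq\mathcal C\subseteq\mathcal V+\tfrac{\sigma_w}2\B.
\end{equation*}
Cancellation gives $\mathcal R(x_i,u_i)+\frac{\sigma_w}2\B\subseteq\mathcal V$. By symmetry and the first fact, $\mathcal V$ is RCI at level $\sigma_w/2$.

(c)$\Rightarrow$(d). Let $\mathcal V$ be RCI at level $\sigma_w>0$. It contains a translate of $\sigma_w\B$ and is symmetric, so it is the unit ball of a norm $V$. Choose $\rho\in(0,1)$ with $(1-\rho)\mathcal V\subseteq\sigma_w\B$. By cancellation, each vertex $x_i$ has an input with $\mathcal R(x_i,u_i)\subseteq\rho\mathcal V$. Triangulate the boundary of $\mathcal V$ without new vertices, and extend $x_i\mapsto u_i$ linearly to the cone over each simplex. This defines a continuous piecewise linear feedback. On each cone, $x=\sum_i\lambda_ix_i$ with $\lambda_i\geq0$ and $\sum_i\lambda_i=V(x)$. Hence $V(x(k+1))\leq\rho V(x(k))+V(w(k))$, and (d) follows by equivalence of norms.

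(d)$\Rightarrow$(a) is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}
\label{proof:reduction}

\paragraph{Step 1: an invariant set in the halting case}
Here $v<v^*$. Put $\delta=\kappa\tau(v^*-v)\in(0,\alpha]$. With $\mathcal S$ from Lemma~\ref{lem:game}, define
\begin{equation*}
\bar{\mathcal C}=\{(\bar o,\bar s,0,0):\ \epsilon_A\norm{\bar o}\leq1-\epsilon_A-b-\delta,\ \bar s\in\tau\mathcal S\},\qquad\mathcal C=\bar{\mathcal C}+\B.
\end{equation*}
We have $\tau\mathcal S\subseteq\alpha\B$ and $1-\epsilon_A-b-\delta\geq3\alpha$. Thus $\mathcal C$ is compact and contains the origin, and $\epsilon_A\norm{\bar x}\leq1-\epsilon_A-b-\delta$ on $\bar{\mathcal C}$. This gives the first bound in~\eqref{eq:halting}.

Let $x=(o,s,\nu,\mu)\in\mathcal C$. Then $\norm{\nu}\leq1$, $\abs{\mu}\leq1$, and $\norm{s-\bar s}\leq1$ for some $\bar s\in\tau\mathcal S$. Let $j$ maximize $\ell_j(\nu)$. By part 1 of Lemma~\ref{lem:game} and homogeneity, there is $s'\in\tau\mathcal S$ with $f_j(\bar s,s',\tau\mu)\leq\tau v$. We apply the input $(\hat s,s',\hat\mu)=(\bar s,s',\mu)$. Its norm is at most one, so~\eqref{eq:inputnorm} gives the second bound in~\eqref{eq:halting}.

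In the maximum over modes in~\eqref{eq:G}, the term of mode $j$ is at most $\chi+\kappa\tau v$. For $i\neq j$, inequality~\eqref{eq:selector} gives $\ell_i(\nu)\leq8/9$. By~\eqref{eq:lipschitz}, the term of mode $i$ is then at most
\begin{equation*}
\tfrac89\chi+\kappa\Lambda\alpha=\tfrac89\chi+\tfrac19\alpha^2\leq\chi.
\end{equation*}
Therefore
\begin{equation*}
G(x,u)\leq\alpha+\chi+\kappa\tau v=1-\epsilon_A-b-\delta.
\end{equation*}
By~\eqref{eq:plant}, $\hat Ax+\hat Bu\in\bar{\mathcal C}$, which proves the inclusion in~\eqref{eq:halting}. Finally $\sigma(x,u)+\delta\leq1$, so $\mathcal C$ is RCI at level $\delta$ by Lemma~\ref{lem:lump}.

\paragraph{Step 2: the choice of uncertainty in the non-halting case}
Now $v=v^*$. Suppose $x(k)$ and $u(k)$ are given. Write
\begin{equation*}
\sigma_k=\sigma(x(k),u(k))+\sigma_w,\qquad G_k=G(x(k),u(k)),\qquad\hat Ax(k)+\hat Bu(k)=(\bar o_k,\bar s_k,0,0),
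\end{equation*}
so that $\epsilon_A\norm{\bar o_k}=G_k$. Let $j$ be the mode that part 2 of Lemma~\ref{lem:game} provides for the state $\bar s_k$ and the scalar $\tau\sigma_k$. Define
\begin{equation*}
\phi(\hat s)=\inf_{s'}\big\{f_j(\hat s,s',\tau\sigma_k)+\Psi(s')\big\}.
\end{equation*}
This function is finite and convex, being a partial infimum of a nonnegative convex function. It is $\Lambda$-Lipschitz by~\eqref{eq:lipschitz}. Hence it has a subgradient $p$ at $\bar s_k$ with $\norm{p}_1\leq\Lambda$. By~\eqref{eq:dissipation},
\begin{equation}\label{eq:phi}
\phi(\bar s_k)\geq\Psi(\bar s_k)+\tau v^*\sigma_k.
\end{equation}
The rule chooses the lumped uncertainty
\begin{equation}\label{eq:rule}
\eta(k)=\sigma_k\big(\sgn(\bar o_k),\ \sgn(p),\ \theta_j,\ 1\big).
\end{equation}
It depends only on $(x(k),u(k))$, and by Lemma~\ref{lem:lump} it is realized at a vertex of $\mathcal P_A\times\mathcal P_B$. Its first block ensures that
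\begin{equation}\label{eq:next}
\epsilon_A\norm{x(k+1)}\geq G_k+\epsilon_A\sigma_k.
\end{equation}

\paragraph{Step 3: the cost of the next input}
Write $x(k+1)=(o,s,\nu,\mu)$, so that $s=\bar s_k+\sigma_k\sgn(p)$, $\ell_j(\nu)=\sigma_k$ and $\mu=\sigma_k$. Let $u(k+1)$ be arbitrary, with parts $(\hat s,s',\hat\mu)$, and note that $s'=\bar s_{k+1}$. The subgradient inequality gives
\begin{equation*}
\phi(\hat s)\geq\phi(\bar s_k)+p^\top(s-\bar s_k)+p^\top(\hat s-s)\geq\phi(\bar s_k)+\norm{p}_1\big(\sigma_k-\norm{s-\hat s}\big).
\end{equation*}
Since $\kappa\norm{p}_1\leq\alpha$, it follows that
\begin{equation*}
\alpha\max\{\sigma_k,\norm{s-\hat s}\}+\kappa\phi(\hat s)\geq\alpha\sigma_k+\kappa\phi(\bar s_k).
\end{equation*}
By~\eqref{eq:inputnorm} and the triangle inequality, $b\abs{\hat\mu-\sigma_k}+\epsilon_B\norm{u(k+1)}\geq b\sigma_k$. We keep only mode $j$ in~\eqref{eq:G} and use $f_j(\hat s,s',\tau\sigma_k)+\Psi(s')\geq\phi(\hat s)$. Together with~\eqref{eq:phi} and~\eqref{eq:constants}, these inequalities yield
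\begin{equation}\label{eq:key}
\begin{aligned}
G_{k+1}+\epsilon_B\norm{u(k+1)}+\kappa\Psi(\bar s_{k+1})
&\geq(\alpha+b+\chi+\kappa\tau v^*)\sigma_k+\kappa\Psi(\bar s_k)\\
&=(1-\epsilon_A)\sigma_k+\kappa\Psi(\bar s_k).
\end{aligned}
\end{equation}

\paragraph{Step 4: a nondecreasing quantity}
Let $W_k=\sigma_k+G_k+\kappa\Psi(\bar s_k)$. Adding~\eqref{eq:next} and~\eqref{eq:key}, and then $\sigma_w$ to both sides, gives $W_{k+1}\geq W_k+\sigma_w$. Since $W_0\geq\epsilon_A\norm{x(0)}+\sigma_w$, we obtain
\begin{equation*}
W_k\geq\epsilon_A\norm{x(0)}+(k+1)\sigma_w.
\end{equation*}
On the other hand, \eqref{eq:rule} gives $\sigma_k\leq\norm{x(k+1)}$ and $\norm{\bar s_k}\leq2\norm{x(k+1)}$, while~\eqref{eq:next} gives $G_k\leq\epsilon_A\norm{x(k+1)}$. As $\kappa\Psi(\bar s_k)\leq\alpha\norm{\bar s_k}/9$, we conclude that
\begin{equation*}
W_k\leq\big(1+\epsilon_A+\tfrac29\alpha\big)\norm{x(k+1)}\leq2\norm{x(k+1)}.
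\end{equation*}
This proves~\eqref{eq:growth} for $k\geq1$. For $k=0$ it holds because $\epsilon_A<1$. \qed

\end{document}
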